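# Termination of Parameterized Round-Based Shared-Memory Systems Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Round-based register protocols model algorithms in which any number of anonymous finite-state processes advance through asynchronous rounds, with new read/write registers at every round. Safety and presence reachability are known to be PSPACE-complete for them. We prove that termination is undecidable, although the model has no leader, no atomic read-write operation and no counting. This holds with one register per round and processes that look only one round back. Under the uniform random scheduler, we prove that almost-sure termination and almost-sure coverability are undecidable even when each round has a single write-once bit.

On the positive side, suppose that only write-once bits are read from earlier rounds, as in Aspnes' consensus algorithm. Then termination under all schedules, and more generally liveness with Büchi conditions on the processes, is PSPACE-complete. Two writable symbols instead of one already make termination undecidable.

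## 1 Introduction

**Parameterized verification.** A consensus algorithm must satisfy validity, agreement and termination, whatever the number of participants. Bertrand, Markey, Sankur and Waldburger [5] introduced *round-based register protocols* to verify such algorithms in shared memory, with Aspnes' algorithm [2] as their main example. They proved that safety is PSPACE-complete, which covers validity and agreement. Waldburger [11] extended this bound to presence reachability, where one prescribes which states are occupied and which are empty. Both results concern finite executions, so they leave termination aside.

There are reasons to expect termination to be decidable too. Reads and writes are separate steps, so a copy of a process can always imitate it. This *copycat property* prevents the processes from electing a leader or taking a lock [9]. Without rounds, it makes liveness no harder than safety for finite-state processes [7].

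**Contributions.** We show that with rounds this expectation fails, and we identify a natural class where it holds.

- Termination is undecidable, already with one register per round and visibility range 1 (Theorem 2). The core of the proof is a loop of three memory accesses. Any finite set of processes that runs it forever settles into a convoy of groups, which cross the rounds in a fixed order. From then on, each group can act as one process with an atomic read-modify-write operation.
- Under the uniform random scheduler, almost-sure termination and coverability are undecidable with one write-once bit per round (Theorem 3). For coverability, processes need only access their current round.
- Termination and Büchi liveness are PSPACE-complete if all registers read from earlier rounds are write-once bits (Theorem 4). This class contains the model of Aspnes' algorithm from [5] and all protocols with visibility range 0.

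**Related work.** The closest results are those of [5, 11]. Our algorithm uses the first-write orders of [5] and, like the algorithms of both papers, guesses an execution one round at a time. Its analysis of infinite executions is related to the transfer graphs of population control [3] and to liveness checking for symmetric broadcast [1].

Without rounds and with one register, liveness is NP-complete for finite-state processes [7], and almost-sure coverability for large populations is in EXPSPACE [6]. Waldburger's thesis [12] considers round-based protocols under stochastic schedulers. It observes that the gaps between processes can behave like random walks, and it studies the stronger property of almost-sure obstruction-freedom. We use such random walks in Section 4.

Liveness is undecidable for broadcast protocols [8]. We borrow from that proof the principle that a finite population can disturb a simulation only finitely often. Broadcast can single out a process, however, and registers cannot. Bertrand, Ghorpade and Rubin [4] prove undecidability for round-based message passing, using guards and specifications that count processes. Neither is available here. To our knowledge, no undecidability result was known for the present model.

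The proofs of Theorems 2 and 3 are in the body, apart from two complements. These and the more routine parts of Theorem 4 are in the appendix.

## 2 Round-based Register Protocols

### 2.1 Definitions

We use the model of [5, 11]. A *protocol* is a tuple $\mathcal P=\langle Q,Q_0,\mathsf{dim},D,d_0,v,\Delta\rangle$. It has a finite set $Q$ of states, initial states $Q_0\subseteq Q$, and $\mathsf{dim}$ registers per round. The finite alphabet $D$ contains the initial symbol $d_0$. The integer $v$ is the *visibility range*. Both $v$ and $\mathsf{dim}$ are written in unary.

A transition $(q,a,q')\in\Delta$ carries one of the following actions, described for a process at round $k$:

- $\mathsf{read}^{-i}_\alpha(x)$, with $0\le i\le v$, is enabled if $i\le k$ and register $\alpha$ of round $k-i$ contains $x$;
- $\mathsf{write}_\alpha(x)$, with $x\ne d_0$, stores $x$ in register $\alpha$ of round $k$;
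- $\mathsf{Inc}$ moves the process to round $k+1$.

An *execution* involves finitely many processes. They start at round 0 in states of $Q_0$, with all registers containing $d_0$. The execution is a finite or infinite sequence of steps, in each of which one process takes an enabled transition. We name processes in proofs, but the protocol has no access to names. When $\mathsf{dim}=1$, the register of round $k$ is written $\mathsf{rg}[k]$.

A protocol is *uninitialized* if no transition reads $d_0$. A register index is a *flag* if all writes to it use the same symbol, so that it is a write-once bit. A protocol is *flag-visible* if every index read with an offset $i\geq1$ is a flag.

### 2.2 Termination Problems

> **TERM**
> **Input:** A protocol $\mathcal P$.
> **Question:** Is every execution of $\mathcal P$ finite, for every number of processes?

**Example 1.** Take the transitions $(q_0,\mathsf{write}(\top),q_f)$, $(q_0,\mathsf{read}^0(\top),q_1)$ and $(q_1,\mathsf{Inc},q_0)$, with $q_0$ initial. Every round is reachable, and the abstract semantics of [11], which forgets multiplicities, has an infinite execution. Yet the protocol terminates, because each round uses up a process.

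The next problem also expresses fairness assumptions. Given $E,F\subseteq Q$, a process is *accepting* in an execution if it takes finitely many steps and ends in $E$, or if infinitely many of its steps enter $F$.

> **BÜCHI**
> **Input:** A protocol $\mathcal P$ and sets $I\subseteq Q_0$ and $E,F\subseteq Q$.
> **Question:** Is there an execution in which some process starts in $I$ and all processes are accepting?

Non-termination reduces to BÜCHI. Take two disjoint copies of the state space, sharing the registers. Let $I$ be the initial states of the first copy, $E$ the second copy, and $F$ all states. If $E$ contains only the halting states of the second copy, one obtains non-termination under the assumption that every process runs until it halts.

Finally, consider a protocol with one initial state, run by $n$ processes. At each instant, the *uniform scheduler* picks a process uniformly and independently of the past. That process takes a uniformly chosen enabled transition, if it has one. *Almost-sure termination* means that, with probability 1, only finitely many transitions are taken. *Almost-sure coverability* of $q_f$ means that, with probability 1, some process reaches $q_f$.

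**Theorem 2.** *TERM is $\Pi^0_1$-complete. It is $\Pi^0_1$-hard in each of these cases:*

1. *uninitialized protocols with $v=1$, $\mathsf{dim}=1$ and five writable symbols;*
2. *protocols with $v=1$, $\mathsf{dim}=3$ and two writable symbols.*

**Theorem 3.** *Consider protocols with $\mathsf{dim}=1$ and $D=\{d_0,\top\}$ under the uniform scheduler. Almost-sure termination is undecidable for $v=1$, and almost-sure coverability is undecidable for $v=0$. This holds whether the property is required for all $n$, for all sufficiently large $n$, or for infinitely many $n$.*

**Theorem 4.** *TERM and BÜCHI are PSPACE-complete for flag-visible protocols. Hardness holds for $v=0$ and one writable symbol.*

| | One writable symbol | Two or more writable symbols |
|---|---|---|
| $v=0$ | PSPACE-complete | PSPACE-complete |
| $v\ge1$ | PSPACE-complete | $\Pi^0_1$-complete |

*Figure 1. The complexity of TERM, with $\mathsf{dim}$ part of the input.*

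### 2.3 Cascades

Both undecidability proofs start from the same problem. A *machine* $M$ has a finite set $S$ of states, subsets $S_0,T\subseteq S$, a cell length $B\ge1$, and a partial function
$$\delta:S\times\{0,1\}\to S\times\{0,1\}$$
giving a next state and an output bit. We require that:

- every run of length $B$ from $S_0$ ends in $S_0$;
- no transition enters or leaves the set $T$ of *tester* states;
- the output bit is never smaller than the input bit.

For $u\in\{0,1\}^\omega$, let $M_s(u)$ be the output of $M$ on $u$ from state $s$. It is undefined if the run blocks. A *cascade of height $m\geq1$* is a sequence $s_1,\dots,s_m\in S_0$ with $s_m\in T$ such that all the following words are defined:
$$u_0=0^\omega,\qquad u_i=M_{s_i}(u_{i-1})\quad(1\le i\le m).$$

An instance of Post's correspondence problem (PCP) is a finite list of pairs $(f_i,g_i)$ of non-empty binary words. A solution is a sequence $i_1,\dots,i_r$ with $r\ge1$ and $f_{i_1}\cdots f_{i_r}=g_{i_1}\cdots g_{i_r}$. Solvability is undecidable [10], and is well known to be $\Sigma^0_1$-complete.

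**Lemma 5.** *From a PCP instance one can compute a machine that has no cascade if the instance has no solution, and has cascades of all sufficiently large heights otherwise.*

*Proof.* Cut words into *cells* of $B=5$ bits. A cell is an *origin* if its first bit is 0. Its other bits form an upper and a lower *slot* of two bits each. The slot $00$ is empty, and the slot $1x$ holds the letter $x$. The machine blocks on a slot $01$.

The set $S_0$ consists of the states at cell boundaries. The machine is a disjoint union of three kinds of components, which copy their input except as follows.

- The *divider* sets the first bit of every second origin to 1. It blocks on any non-empty slot.
- *Appender $i$* stores two pending words, which are suffixes of $f_i$ and $g_i$. On entering an origin, it blocks unless both are empty, and then resets them to $f_i$ and $g_i$. At each empty upper or lower slot, it moves the first letter of the corresponding pending word, if there is one, into the slot.
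- The *tester*, whose states form $T$, blocks if the two slots of a cell differ or if an origin has an empty slot.

Each output bit depends only on the bits read so far, and no 1 is erased.

Consider a cascade. Every $u_i$ has infinitely many origins. The output of an appender therefore has non-empty slots, so all dividers precede all appenders. Let $i_1,\dots,i_r$ be the appenders in order. Take the cells from one origin of $u_{m-1}$ up to the next origin, excluded. Their upper slots spell $f_{i_1}\cdots f_{i_r}$ and their lower slots spell $g_{i_1}\cdots g_{i_r}$, each followed by empty slots. The final tester does not block, so $r\geq1$ and the two words are equal.

Conversely, let $i_1,\dots,i_r$ be a solution. Take any $j$ with $2^j\ge|f_{i_1}\cdots f_{i_r}|$. After $j$ dividers, origins are $2^j$ cells apart. Appenders $i_1,\dots,i_r$, started with empty pending words, and one tester complete a cascade of height $j+r+1$. ∎

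## 3 Undecidability of Termination

We want processes to cross the rounds one behind another, each rewriting the word left by its predecessor. The obstacle is that a process may read a register, pause, and write much later. Its copies may do the same at different moments. We show how to make all such interference die out.

### 3.1 Convoys

Give each process a fixed colour. In every round, it writes its colour. Just before and just after this write, it checks that the register of the *previous* round still has its colour. The following lemma needs only the times of these three accesses.

**Lemma 6 (Convoy).** *Let $P$ be a finite non-empty set of processes, each with a colour $\chi(p)$. For all $p\in P$ and $k\geq K$, let pairwise distinct times be given with*
$$a_p(k)<w_p(k)<b_p(k)<a_p(k+1).$$
*Say that round $k$ has colour $c$ at time $t$ if the last of the times $w_p(k)$ before $t$ belongs to a process of colour $c$. Assume:*

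**(G)** *For all $p$ and $k\ge K$, round $k$ has colour $\chi(p)$ at times $a_p(k+1)$ and $b_p(k+1)$.*

*Then $P$ has a partition into non-empty monochromatic groups $C_1,\dots,C_m$ such that, for all sufficiently large $k$,*
$$b_p(k+1)<w_{p'}(k)\qquad\text{whenever }p\in C_i,\ p'\in C_j,\ i<j.\tag{1}$$

*Proof.* We use induction on $|P|$, finding the last group and removing it. If $P$ is monochromatic, take $m=1$.

Otherwise, list the processes in the order of their writes in round $k$. Let $C(k)$ be the longest monochromatic suffix of this list. Equivalently, $p\in C(k)$ if and only if $p$ writes after all processes whose colour differs from $\chi(p)$. Let $t(k)$ be the time of the first write of $C(k)$ in round $k$. Let $t^-(k)$ be the time of the preceding write in that round, which has a different colour.

After $t(k)$, the colour of round $k$ never changes. Hence (G) gives
$$w_p(k+1)<b_p(k+1)<t(k)\quad\text{if }\chi(p)\text{ is not the colour of }C(k).\tag{2}$$
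Every member of $C(k)$ writes in round $k+1$ after $t(k)$. By (2), it does so after all processes of other colours. Thus $C(k)\subseteq C(k+1)$. Since $P$ is finite, $C(k)$ is eventually a constant set $C\neq P$, of some colour $c$. From now on $k$ is large. Applying (2) to the process that writes at time $t^-(k+1)$ gives
$$t^-(k+1)<t(k).\tag{3}$$

We claim that $b_p(k+1)<t(k)$ for every $p\notin C$. If $\chi(p)\ne c$, this is (2). If $\chi(p)=c$, then (3) at $k+1$ gives
$$a_p(k+2)<w_p(k+2)<t^-(k+2)<t(k+1).$$
By (G), round $k+1$ has colour $c$ at time $a_p(k+2)$. It has another colour between $t^-(k+1)$ and $t(k+1)$. Therefore
$$b_p(k+1)<a_p(k+2)<t^-(k+1)<t(k),$$
which proves the claim.

So the processes outside $C$ make both checks of round $k$ before $C$ writes there. After deleting $C$, assumption (G) still holds for $P\setminus C$ from some round on. Take the partition given by induction and append $C$. The claim provides the remaining cases of (1). ∎

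### 3.2 The Reduction

Given a machine $M$, we define a protocol $\mathcal P_M$ with $\mathsf{dim}=v=1$. Its writable symbols are $\star$ and the four pairs $(c,\beta)\in\{0,1\}^2$. The pair $(c,\beta)$ has colour $c$ and bit $\beta$. The symbol $\star$ has colour 2 and bit 0.

The initial state of a process makes it either a *source*, of colour 2, or a *worker*, with a colour $c\in\{0,1\}$ and a machine state $s\in S_0$. A worker with $s\in T$ is a *tester*. In round 0, a source writes $\star$ and a worker writes $(c,0)$. Both then increment.

Each process remembers the symbol $y$ that it wrote in the previous round. In round $k\geq1$, a process of colour $c$ runs these lines:

1. A worker reads from $\mathsf{rg}[k]$ a symbol other than $d_0$ whose colour is not $c$. With $\beta$ the bit of that symbol, it sets $(s,\beta'):=\delta(s,\beta)$ and $y':=(c,\beta')$. A source skips this line and uses $y'=\star$.
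2. Read $y$ from $\mathsf{rg}[k-1]$.
3. Write $y'$ to $\mathsf{rg}[k]$.
4. Read $y$ from $\mathsf{rg}[k-1]$.
5. Unless the process is a tester, read from $\mathsf{rg}[k-1]$ a symbol other than $d_0$ whose colour is not $c$.
6. Set $y:=y'$ and increment.

There are no transitions for other symbols, or when $\delta$ is undefined. The protocol is finite-state and uninitialized.

**Lemma 7.** *If $M$ has a cascade, then $\mathcal P_M$ has an execution in which every process takes infinitely many steps.*

*Proof.* Let $s_1,\dots,s_m$ be a cascade. Use a source $p_0$ and workers $p_1,\dots,p_m$, where $p_i$ has colour $i\bmod2$ and starts in $s_i$.

Process $p_i$ runs lines 1–4 of round $k$ consecutively at time $2k+3i$. It runs lines 5–6 at time $2k+3i+\frac32$. For $k=0$, these are the times of its write and its increment. Ties can be ordered arbitrarily, since they involve rounds at least three apart.

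The symbol written by $p_i$ in round $k$ is in $\mathsf{rg}[k]$ from time $2k+3i$. It stays until $p_{i+1}$, if it exists, overwrites it three time units later. Hence, in round $k$, process $p_i$ reads:

- the symbol of $p_{i-1}$ at line 1, if $i\geq 1$;
- its own symbol at lines 2 and 4;
- the symbol of $p_{i+1}$ at line 5, if it runs that line, which $p_m$ does not.

By induction on $i$, worker $p_i$ reads the bits of $u_{i-1}$ and writes those of $u_i$. So every step is enabled. ∎

**Lemma 8.** *If $\mathcal P_M$ has an infinite execution, then $M$ has a cascade.*

*Proof.* Let $P$ be the set of processes that take infinitely many steps. They visit all rounds, and beyond some round no other process appears. Let $r_p(k),a_p(k),w_p(k),b_p(k)$ be the times of lines 1–4. Lines 2 and 4 ensure (G), so Lemma 6 gives groups $C_1,\dots,C_m$. Each consists only of sources or only of workers.

Let $k$ be large. By (1), the writes to $\mathsf{rg}[k]$ come group after group. Let $x_i(k)$ be the last symbol written there by $C_i$.

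*(i) If $p\in C_i$ is a worker, then $i>1$, and at line 1 it reads $x_{i-1}(k)$ before any member of $C_i$ writes in round $k$.*

For $p'$ in an earlier group, (1) gives
$$w_{p'}(k)<b_{p'}(k)<w_p(k-1)<r_p(k).$$
Also, $r_p(k)$ precedes $w_p(k)$, and hence the writes of later groups in round $k$. The symbol read is neither $d_0$ nor of the colour of $C_i$. This proves (i).

*(ii) Every worker $p\in C_i$ writes $x_i(k)$.*

For every $p'\in C_i$, statement (i) at round $k+1$ gives
$$w_{p'}(k)<r_{p'}(k+1)<w_p(k+1)<b_p(k+1).$$
By (1), no later group has written in round $k$ at time $b_p(k+1)$. So $\mathsf{rg}[k]$ then contains $x_i(k)$. Line 4 checks that this is the symbol that $p$ wrote.

*(iii) All members of $C_m$ are testers.*

Once $p\in C_m$ has written in round $k$, that round keeps the colour $\chi(p)$ forever. A non-tester could not pass line 5 in round $k+1$.

By (i), $C_1$ consists of sources. Let $C_j$ be the last group of sources. By (iii), $j<m$. Choose $p_i\in C_i$ for $j<i\le m$, and a large round $K'\equiv1\pmod B$. On entering round $K'$, these workers have machine states in $S_0$. By (i) and (ii), from that round on $p_{j+1}$ reads $0^\omega$, and each further $p_i$ reads the output of $p_{i-1}$. None blocks, and $p_m$ is a tester. Their states form a cascade. ∎

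Lemmas 5, 7 and 8 prove hardness in case 1 of Theorem 2. By Lemma 7, hardness persists if only executions in which all processes run forever are counted.

### 3.3 Small Alphabets and Fixed Populations

Two complements, proved in Appendix A, finish the proof of Theorem 2.

**Proposition 9.** *TERM is $\Pi^0_1$-hard for $v=1$, $\mathsf{dim}=3$ and $D=\{d_0,0,1\}$.*

**Proposition 10.** *Given a protocol and $n$, one can decide whether there is an infinite execution with $n$ processes.*

Proposition 10 places TERM in $\Pi^0_1$. Together with undecidability, it also shows that no computable function of the protocol bounds the least number of processes needed for non-termination.

## 4 Undecidability under the Uniform Scheduler

The convoy above needs registers that are overwritten many times. Under the uniform scheduler we obtain a convoy by other means. Processes that meet too often almost surely notice it, and a speed difference lets them stay apart with positive probability. Theorem 3 follows at once from the next statement.

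**Proposition 11.** *From a PCP instance one can compute a protocol with $\mathsf{dim}=v=1$, $D=\{d_0,\top\}$, one initial state and a state $q_f$ without outgoing transitions, such that:*

- *(a) if there is no solution, then for every $n$, almost surely all processes reach $q_f$;*
- *(b) if there is a solution, then for all large $n$, with positive probability all processes take infinitely many steps.*

*If (a) only requires some process to reach $q_f$, then $v=0$ suffices.*

### 4.1 The Protocol

Extend the machine of Lemma 5 by putting three bits in front of each cell, in this order. All components treat them alike.

- On the *trace bit*, the machine outputs 1.
- On the *poison bit*, it blocks if it reads 1, and outputs 0 otherwise.
- Among the *clock bits* that it reads as 0, it turns every second one into 1. It copies the other clock bits.

The resulting machine $M$ has $B=8$. Its cascades project to cascades of the original machine, and every cascade of the original machine lifts to one of $M$. So Lemma 5 still holds.

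Identify $d_0$ with 0 and $\top$ with 1. Rounds $8c+1,\dots,8c+8$ form cell $c$, and processes track their round modulo 8. An *idle step* is a read that accepts both values.

**Round 0.** A process chooses a state $s\in S_0$ during an idle step. A tester then writes 1. Any other process reads the register, and *fails* if it contains 0. A process that has not failed increments.

**Later rounds.** A process that has not failed reads the register twice. It fails if the values differ, or if both are $\beta$ and $\delta(s,\beta)$ is undefined. Otherwise it applies $\delta$. It writes 1 if the output is 1, and takes an idle step if not. If the round holds a clock bit and $\beta=1$, it takes one more idle step. Then it increments.

**After a failure.** The process repeats the following. It increments until it enters the next poison round, writes 1 there, and reads the trace bit one round back. If that bit is 0, it moves to $q_f$.

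Every process outside $q_f$ always has an enabled transition. Since outputs are at least inputs, a process that crosses a round undisturbed, without failing, leaves its output bit there.

### 4.2 Instances without a Solution

**Lemma 12.** *Almost surely, if no process fails, then the processes can be numbered $p_1,\dots,p_n$ so that from some time on their rounds are strictly decreasing.*

*Proof.* Call a configuration *$L$-critical* if some sequence of at most $L$ steps from it contains a failure. From such a configuration, a failure occurs within $L$ steps with probability at least $(n|\Delta|)^{-L}$. So, almost surely, an execution without failure visits $L$-critical configurations only finitely often, for every $L$. Almost surely it also selects each process infinitely often. Fix an execution without failure that has both properties.

Let $0\le j<n$. Suppose that, from some time on, $p_1,\dots,p_j$ have strictly decreasing rounds, all above the rounds of the remaining processes. Every late round is then crossed by $p_1,\dots,p_j$ in turn before anyone else enters it. Thus, from some cell on, they leave a clock bit 0 in exactly every $2^j$-th cell.

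Suppose that at a late time two remaining processes $q,q'$ share the highest round $k$ among the remaining processes. We construct a short continuation containing a failure, stopping early if one occurs on the way.

Let $R=k+8\cdot2^{j+1}+1$. Run $p_1,\dots,p_j$ in turn until each has reached round $R$ at least. This preserves the order in which they cross the rounds below $R$. Hence exactly two rounds strictly between $k$ and $R$ now hold a clock bit 0.

Bring $q$ and $q'$ to the first of these rounds. If neither is due to set its next zero clock bit, let both cross it and bring them to the second. There both are due. In either case, both processes stand at the start of a round containing 0, and one of them, say $q$, is due to set it. Let $q'$ read once, let $q$ read twice and write, and let $q'$ read again. Then $q'$ fails.

The length of this continuation is bounded by a function of $n$. So such ties occur only finitely often. Rounds increase one at a time, so the holder of the highest round cannot change without a tie. One remaining process $p_{j+1}$ is therefore eventually strictly ahead of all the others. Induction on $j$ concludes. ∎

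**Lemma 13.** *Almost surely, if some process fails, then all processes reach $q_f$.*

*Proof.* Almost surely each process is selected with limiting frequency $1/n$. A process needs at least 32 steps per cell before failing, and 10 afterwards. Only processes that have not failed set trace bits. At time $t$, trace bits are thus set only in cells up to $t/(32n)+o(t)$. A failed process that never reached $q_f$ would be in cell $t/(10n)+o(t)$, and would read a trace bit 0. Hence every failed process reaches $q_f$.

When one does so in cell $c$, the poison bit of $c$ is 1 and its trace bit is 0. No process that has not failed has yet left this trace round. Each such process either fails before the poison round of $c$ or fails in it. So all processes fail, and all reach $q_f$. ∎

*Proof of Proposition 11(a).* Consider an execution without failure that is ordered as in Lemma 12. It contains a tester, since otherwise all processes fail in round 0. From a late cell on, $p_1$ reads $0^\omega$ and each $p_{i+1}$ reads the output of $p_i$. Their states at the start of that cell, up to the first tester, form a cascade. There is none, so almost surely some process fails. Lemma 13 concludes. ∎

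### 4.3 Instances with a Solution

*Proof of Proposition 11(b).* For large $n$, take a cascade $s_1,\dots,s_n$. In the *intended run* of $p_i$, this process chooses $s_i$ and then reads $u_{i-1}$.

The clock bit of $u_{i-1}$ is 0 in exactly every $2^{i-1}$-th cell. So the average number of steps per round in this run is
$$\lambda_i=\frac{33-2^{1-i}}8,\qquad\text{with }\lambda_1<\dots<\lambda_n.$$
By periodicity, there is a constant $A$ such that any $x$ consecutive steps of this run advance $p_i$ by $x/\lambda_i$ rounds, up to an error of at most $A$.

Let $H\geq1$. With positive probability, the execution begins as follows. Each $p_i$ chooses $s_i$, the tester $p_n$ writes in round 0, and everyone enters round 1. Then $p_1,\dots,p_{n-1}$ advance in turn, with $p_i$ stopping at round $1+(n-i)H$. From there, all processes follow their intended runs as long as their rounds stay strictly decreasing.

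Let $N_i(t)$ count the selections of $p_i$ during the next $t$ instants, and put
$$Z=\min_{i<n}\ \inf_{t\ge0}\left(\frac{N_i(t)}{\lambda_i}-\frac{N_{i+1}(t)}{\lambda_{i+1}}\right).$$
By the strong law of large numbers, each expression in parentheses tends to $+\infty$ almost surely. So $Z$ is almost surely finite. Its distribution does not depend on $H$, and we choose $H$ so that $H+Z-2A>0$ has positive probability.

While the intended runs are followed, each gap between consecutive processes is at least $H+Z-2A$. On the chosen event the order is therefore never broken, and no process fails. Almost surely all processes are selected infinitely often, which proves (b).

For the variant with $v=0$, send a failing process directly to $q_f$. This removes the only read from an earlier round, and Lemma 13 is no longer needed. ∎

## 5 A Polynomial-Space Algorithm for Flag-Visible Protocols

Fix a BÜCHI instance with a flag-visible protocol. We summarize each round by a small graph. We then characterize the sequences of graphs that finitely many processes can follow.

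### 5.1 Slices and Profiles

A *signal* is a register whose index is read with a positive offset. It is *raised* by the first write to it, and never changes afterwards.

The *history* of round $k$ consists of $\min(k,v)$ and a list. This list contains the signals of rounds $k-v,\dots,k-1$ that are ever raised, in the order in which they are raised. Their rounds are written relative to $k$. At any moment, the *epoch* of a history is the number of its signals raised so far. A *type* is a pair $(q,e)$ with $q\in Q$ and $0\le e\le v\cdot\mathsf{dim}$.

A *slice* with history $h$ describes one round in isolation. It has a finite, possibly empty, set of processes, each with an *entry type*. It also has a finite or infinite sequence of steps, subject to the following rules.

- All registers start at $d_0$. There is one *external step* for each signal of $h$, and these steps raise the signals in the order of $h$. The other steps are enabled steps of the processes.
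- A process of entry type $(q,e)$ starts in $q$, and moves only once $e$ external steps have occurred.
- A process either *exits* by an $\mathsf{Inc}$, which is its last step, or *stays*. A process that stays must be accepting.

A slice determines the history $h'$ of the next round. The *exit type* of an exiting process is its state after $\mathsf{Inc}$, paired with the epoch of $h'$ at that moment. This process is *marked* if one of its steps in the slice enters $F$.

A *chain* is an infinite sequence of slices $\sigma_0,\sigma_1,\dots$ such that:

- $\sigma_0$ has the history of round 0, its entry types lie in $Q_0\times\{0\}$, and one of them lies in $I\times\{0\}$;
- the history, processes and entry types of $\sigma_{k+1}$ are the next history, exiting processes and exit types of $\sigma_k$;
- a process that exits every slice is marked in infinitely many.

**Lemma 14.** *The instance is positive if and only if there is a chain.*

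The *profile* of a slice is the triple $(h,G,h')$, where $G$ is a set of edges. An exiting process contributes an edge from its entry type to its exit type, labelled as marked or unmarked. A staying process contributes an edge from its entry type to a symbol $\mathsf{stay}$. Profiles have polynomial size.

**Lemma 15.** *One can decide in polynomial space whether a triple is a profile.*

Both lemmas are proved in Appendix B.

The copycat property holds for slices. One can add a copy of any process, taking each step immediately after the original, and the copy contributes the same edge. There are finitely many profiles. So there is an $N$ such that every profile is realized with any prescribed numbers of processes on its edges, provided each number is at least $N$.

### 5.2 The Algorithm

A *lasso* consists of profiles $(h_i,G_i,h_{i+1})$ for $0\le i<l$, sets of types $Y_0,\dots,Y_l$, and an index $j<l$, such that:

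1. $h_0$ is the history of round 0, and $Y_0\subseteq Q_0\times\{0\}$ meets $I\times\{0\}$.
2. $Y_i$ is the set of sources of $G_i$, and $Y_{i+1}$ is the set of its targets other than $\mathsf{stay}$.
3. $(h_j,Y_j)=(h_l,Y_l)$, and $G_j,\dots,G_{l-1}$ have no edge to $\mathsf{stay}$.
4. Let $\Gamma$ be the graph on $Y_j$ with an edge $y\to y'$ whenever a path through $G_j,\dots,G_{l-1}$ joins $y$ to $y'$. Mark this edge if some such path contains a marked edge. Then every edge of $\Gamma$ lies on a closed walk containing a marked edge.

The set $Y_j$ may be empty.

**Lemma 16.** *There is a chain if and only if there is a lasso.*

*Proof.* Take a chain. From some slice on, all its processes exit. The history and the assignment of entry types to these processes take finitely many values. Choose late indices $j<l$ with the same value, far enough apart that every process is marked between them. Each process then gives a marked loop in $\Gamma$.

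Identify layers $j$ and $l$. Every edge of $G_j,\dots,G_{l-1}$ lies on the closed walk of some process, so every path in this layered graph can be completed to a closed walk. Thus every edge of $\Gamma$ lies on a closed walk. Every vertex has a marked loop, which gives condition 4. The other conditions are immediate.

Conversely, take a lasso and repeat $G_j,\dots,G_{l-1}$ forever. In the resulting layered graph, call a path from layer 0 *good* if it ends in $\mathsf{stay}$ or has infinitely many marked edges. We show that finitely many good paths cover all edges.

By conditions 2–4, each edge of the period lies on a closed walk with a marked edge. Say this walk makes $r$ turns around the period. Its $r$ shifts by whole periods, repeated forever, cover all copies of that edge. By condition 2, they extend backwards to layer 0.

An edge before layer $j$ also extends backwards to layer 0. It extends forwards either to $\mathsf{stay}$ or to layer $j$, where it can continue along one of the preceding paths.

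Put $N$ processes on each of these finitely many good paths. Every edge then carries at least $N$ processes, so each profile is realized by a slice with exactly these processes on these edges. The slices form a chain. ∎

*Proof of Theorem 4.* Guess a lasso one profile at a time, checking each by Lemma 15. It suffices to store the current pair $(h_i,Y_i)$ and, once $j$ has been guessed, the pair $(h_j,Y_j)$ and the marked path relation from $Y_j$ to $Y_i$. This takes polynomial space. By Lemmas 14 and 16 and Savitch's theorem, BÜCHI is in PSPACE.

The reduction from non-termination to BÜCHI preserves flag-visibility, $v$ and $D$. So TERM is in PSPACE too, and both lower bounds follow from the hardness of TERM proved in Appendix B.3. ∎

## References

1. B. Aminof, S. Rubin, F. Spegni, F. Zuleger. Parameterized model-checking of discrete-timed networks and symmetric-broadcast systems. arXiv:2310.02466.
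2. J. Aspnes. Fast deterministic consensus in a noisy environment. *Journal of Algorithms* 45(1), 2002.
3. N. Bertrand, M. Dewaskar, B. Genest, H. Gimbert, A. A. Godbole. Controlling a population. arXiv:1807.00893.
4. N. Bertrand, P. Ghorpade, S. Rubin. Parameterized verification of asynchronous round-based distributed algorithms via reduction to finite-counter systems. CONCUR 2026. arXiv:2606.27867.
5. N. Bertrand, N. Markey, O. Sankur, N. Waldburger. Parameterized safety verification of round-based shared-memory systems. ICALP 2022. arXiv:2204.11670.
6. P. Bouyer, N. Markey, M. Randour, A. Sangnier, D. Stan. Reachability in networks of register protocols under stochastic schedulers. ICALP 2016. arXiv:1602.05928.
7. A. Durand-Gasselin, J. Esparza, P. Ganty, R. Majumdar. Model checking parameterized asynchronous shared-memory systems. CAV 2015. arXiv:1505.06588.
8. J. Esparza, A. Finkel, R. Mayr. On the verification of broadcast protocols. LICS 1999.
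9. J. Esparza, P. Ganty, R. Majumdar. Parameterized verification of asynchronous shared-memory systems. *Journal of the ACM* 63(1), 2016.
10. E. L. Post. A variant of a recursively unsolvable problem. *Bulletin of the AMS* 52, 1946.
11. N. Waldburger. Checking presence reachability properties on parameterized shared-memory systems. arXiv:2306.17476, 2023.
12. N. Waldburger. *Parameterized verification of distributed shared-memory systems.* PhD thesis, Université de Rennes, 2024. Described from memory; no proof here depends on it.

# Technical appendix

## A Undecidability of Termination

### A.1 Proof of Proposition 9

We modify $\mathcal P_M$. There are no sources, and each round has three registers $\mathsf{Col},X_0,X_1$. In round 0, a worker of colour $c$ writes $c$ to $\mathsf{Col}$ and 0 to $X_c$, then increments. In round $k\geq1$, it runs:

1. Read a symbol other than $c$ from $\mathsf{Col}[k]$, with $d_0$ allowed.
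2. Read $c$ from $\mathsf{Col}[k-1]$.
3. Write $c$ to $\mathsf{Col}[k]$. Then perform the *data steps*: read a bit from $X_{1-c}[k]$, counting $d_0$ as 0; apply $\delta$; write the output to $X_c[k]$; and check that $X_c[k-1]$ contains the bit that the process wrote there.
4. Read $c$ from $\mathsf{Col}[k-1]$.
5. Unless the process is a tester, read $1-c$ from $\mathsf{Col}[k-1]$.
6. Increment.

Given a cascade, the schedule of Lemma 7 without $p_0$ is an infinite execution.

Conversely, take an infinite execution and apply Lemma 6 to the accesses to $\mathsf{Col}$ in lines 2–4. Let $k$ be large and $p\in C_i$. As in Lemma 8(i), line 1 of $p$ follows the writes to $\mathsf{Col}[k]$ of earlier groups and precedes those of $C_i$. This has two consequences. Consecutive groups have different colours. Moreover, all members of $C_i$ finish round $k-1$ before any of them starts line 3 of round $k$.

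The data steps of $p$ lie between $w_p(k)$ and $b_p(k)$. By (1), they follow the round-$k$ data steps of earlier groups, and precede all writes of later groups in rounds $k-1$ and $k$. The check on $X_c[k-1]$ therefore sees the last bit written there by $C_i$. So in every late round all members of $C_i$ write the same bit.

Likewise, $p$ reads from $X_{1-c}[k]$ the common bit of $C_{i-1}$, or 0 if $i=1$. Line 5 forces $C_m$ to consist of testers. One representative per group yields a cascade, as in Lemma 8. Lemma 5 concludes. ∎

### A.2 Proof of Proposition 10

We rearrange an infinite execution one step at a time. At each stage, call a process *pending* if it has a step left. Let $\ell$ be the least round of a pending process. Let $\ell'\ge\ell$ be least such that no pending process is in rounds $\ell'+1,\dots,\ell'+v$. Then $\ell'\le\ell+nv$.

Move to the front the first remaining step of a process at a round at most $\ell'$. This step accesses only rounds up to $\ell'$. The steps it passes belong to processes above round $\ell'+v$, which access only rounds above $\ell'$. So the result is still an execution.

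Iterating gives an infinite execution whose steps occur in a window $[\ell,\ell+nv]$, with $\ell$ non-decreasing. For such executions it suffices to record $\min(\ell,v)$ and, up to translation, the processes and registers of rounds $\ell-v,\dots,\ell+nv+1$. Lower rounds are never used again, and higher rounds are untouched.

These records form a computable finite graph, whose edges are steps in the window and increments of $\ell$. An infinite execution exists if and only if this graph has a reachable cycle containing a step. ∎

## B Flag-Visible Protocols

### B.1 Proof of Lemma 14

Given a witness execution, let $\sigma_k$ consist of its steps at round $k$ and of the steps raising the signals in the history of round $k$. The entry type of a process is its state and the epoch when it enters round $k$. These slices form a chain.

Conversely, take a chain. Identify each external step with the write that raises its signal in an earlier slice. Draw an arrow between consecutive steps of each slice. Also draw an arrow from each $\mathsf{Inc}$ to the next step of the same process, if there is one.

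*The arrows are acyclic.* We build compatible linear orders on the steps of $\sigma_0,\dots,\sigma_k$ by induction on $k$. The external steps of $\sigma_{k+1}$ all occur in $\sigma_k$, in the same order. Insert the other steps of $\sigma_{k+1}$ that have epoch $e$, in their own order, immediately before its $(e+1)$-th external step. For the last epoch, insert them at the very end.

A process of entry epoch $e$ performed its $\mathsf{Inc}$ before the $(e+1)$-th external step, if that step exists. Its new steps have epoch at least $e$, so they are placed after this $\mathsf{Inc}$. All arrows are thus respected.

*Every step has finitely many ancestors.* A step occurs in at most $v+1$ slices, so it has finitely many incoming arrows. If it had infinitely many ancestors, König's lemma would give an infinite backward path. Infinitely many steps on this path would belong to one process. They would form an infinite decreasing sequence in the order of that process's steps, which is impossible.

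Hence the steps can be listed in a finite or infinite sequence respecting the arrows. A read in the current round sees the same last write as in its slice. A read of an earlier signal lies on the same side of its raising as in its slice, and signals absent from the history are never raised. So this sequence is an execution. By the definition of a chain, some process starts in $I$ and all are accepting. ∎

### B.2 Proof of Lemma 15

We use the non-counting abstraction of [11]. Annotate each process with its entry type and its current mark. An abstract configuration records:

- the set of annotated states of the processes that have not exited;
- the set of edges contributed by those that have;
- the registers of the current round, the number of external steps taken, and the part of $h'$ built so far.

This has polynomial size. An abstract step is an external step, or moves some or all processes of one annotated state along an enabled transition, respecting their entry epoch. Concrete steps project to abstract steps. Conversely, $L$ abstract steps can be realized by starting with $2^L$ processes per entry type and moving half or all of a class at each step.

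The algorithm guesses a finite abstract run that takes all external steps. It then guesses a possibly empty set $\Theta$ of transitions without $\mathsf{Inc}$, such that:

1. every transition of $\Theta$ lies on a closed walk in $\Theta$ that enters $F$;
2. among the processes that have not exited, every source of $\Theta$ is occupied, and every occupied state is in $E$ or is a source of $\Theta$;
3. $\Theta$ writes to no unraised signal;
4. a read in $\Theta$ from a register written by $\Theta$ expects a symbol that $\Theta$ writes there, and any other read in $\Theta$ is enabled by the current memory.

It adds an edge to $\mathsf{stay}$ for each entry type still present, and compares the result with the given triple.

*Every profile is accepted.* Given a slice, let $\Theta$ be the set of transitions taken infinitely often. Cut the slice after all external steps, all raisings, all steps of processes that move finitely often, and all uses of transitions outside $\Theta$. Conditions 1, 3 and 4 hold, as does the second half of condition 2. To obtain the first half, add copies of the looping processes that stop at the sources of $\Theta$, and cut later if needed. This adds no edge to the profile.

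*Every accepted triple is a profile.* Realize the abstract run. For each transition of $\Theta$, choose a closed walk as in condition 1. Using copies, assign at least $|\Theta|$ processes to every position of every walk. Assign any further process on a source of $\Theta$ to a matching position. The other processes that have not exited are in $E$, and they stop.

We advance all assigned processes by one position, as follows. Treat the read transitions of $\Theta$ in turn. If $\Theta$ writes to the register concerned, let one process that has not yet moved write the expected symbol. Such a process exists, because fewer than $|\Theta|$ writers have been used so far. Then let all processes due to take this read take it. Finally, perform the remaining writes.

Every position still holds at least $|\Theta|$ processes, so this can be repeated forever. Each assigned process enters $F$ infinitely often. By condition 3, $h'$ does not change. We obtain a slice with the given profile.

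The algorithm uses nondeterministic polynomial space, and Savitch's theorem concludes. ∎

### B.3 PSPACE-Hardness of TERM

It is PSPACE-hard to decide whether a deterministic Turing machine, confined to $m$ tape cells with $m$ in unary, halts on a given input. Include the control state in the content of the scanned cell. The next content of a cell is then a function of its own content and those of its neighbours.

Use $v=0$ and one flag $(i,x)$ for each cell $i$ and possible content $x$. There is one initial state per cell, storing $i$ and its initial content. In each round, a process storing $(i,x)$ sets that flag. It then waits for a flag of each neighbouring cell, updates $x$ and increments. A process whose content includes a halting state has no transition.

By induction, a process for cell $i$ entering round $k$ stores the content of that cell at time $k$. If the machine never halts, one process per cell gives an infinite execution. If it halts at time $t$ on cell $i$, no flag of cell $i$ is set from round $t$ on. By induction on $|i-j|$, no process for cell $j$ then gets beyond round $t+|i-j|$. Each process takes boundedly many steps per round, so all executions are finite. ∎
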